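\documentclass[10pt,a4paper,onecolumn,notitlepage,amsmath,amssymb,nofootinbib]{revtex4-1}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{result}{Result}

\newcommand{\inlineheading}[1]{\medskip\textbf{#1}}
\newcommand{\mainresult}[2]{\begin{quote}\emph{Result~\ref{#1})} #2\end{quote}}
\newcommand{\past}[1]{\overleftarrow{#1}}
\newcommand{\future}[1]{\overrightarrow{#1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\id}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Thermodynamic limits of causal quantum pattern generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A device that writes a pattern, knowing no more of its future than the past implies, must generally waste work. Classically, the simplest such device wastes the least. Here, we find the corresponding Landauer limit for quantum devices whose finite memory is a pure state determined by the past. We treat patterns with finitely many causal states forming an irreducible aperiodic chain. In the limit of many tapes written in parallel, the least dissipation per tape is the infimum, over all quantum generators whether causal or not, of the larger of two costs: that of the generator and that of its time reverse. For Markov patterns the same formula holds on a single tape. The limit is positive exactly when the pattern has non-zero crypticity, so no increase of the memory dimension removes the waste. For time-reversible patterns, however, the single-tape quantum limit is at most half the classical one, and this factor is optimal. For every correlated perturbed coin, the quantum generator of least memory entropy is not the most efficient.
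\end{abstract}
\maketitle

Writing a structured sequence takes work, and erasing the structure gives work back. The two amounts need not balance, because the writer must keep updating a memory of what it has written. How small can the loss be made, and which memory achieves this?

Garner, Thompson, Vedral and Gu~\cite{GTVG17} answered both questions for classical memories that hold no information about the future beyond that in the past. The best memory is the simplest one, which stores the pattern's {\em causal states}~\cite{ShaliziC01}. Even this memory dissipates whenever the pattern has non-zero {\em crypticity}. They closed by asking whether quantum information processing could overcome this cost, and whether the greater simplicity of quantum models~\cite{GuWRV12} brings thermodynamic advantage.

Part of the answer has since emerged. Loomis and Crutchfield showed that quantum encodings of the causal states lower the cost~\cite{LoomisC20a}, but that those which compress the memory never bring it to zero~\cite{LoomisC20b}. Elliott extended this to encodings of other hidden Markov models~\cite{Elliott21}. Thompson et al.~\cite{Thompson25} characterized when a quantum advantage exists, including for devices with inputs, and noted that no method was known for finding the thermodynamically optimal quantum model. These works do not determine the least cost. Nor does the inefficiency of each individual machine exclude a sequence of ever larger machines whose dissipation tends to zero. Such sequences do exist classically, once the memory may hold {\em oracular} information about outputs not yet written~\cite{BoydMC18,Garner21}.

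Here, we derive the quantum limit for aperiodic patterns with finitely many causal states. Our formula is exact for all such patterns when many tapes are written in parallel, and for Markov patterns on a single tape. It shows that the obstruction found in~\cite{GTVG17} survives, with a gap that is independent of the memory dimension. The preference for simplicity does not survive. For a slowly flipping coin, the simplest quantum generator saves a vanishing fraction of the classical dissipation, whereas generators with a large, scrambled memory save half.

\inlineheading{Patterns and their classical cost.}
A {\em pattern} is a stationary sequence $\ldots X^{0}X^{1}\ldots$ over a finite alphabet, with past $\past{X}=\ldots X^{-1}X^0$, future $\future{X}=X^1X^2\ldots$ and entropy rate $h_\mu$. Two pasts have the same causal state $S^0$ if they induce the same distribution of futures. The statistical complexity is $C_\mu=H(S^0)$, the excess entropy is $E=I(\past{X};\future{X})$, and the crypticity is $C_\mu-E=H(S^0|\future{X})$. Logarithms are natural, and $h(p)$ is the binary entropy.

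{\em Throughout, we assume that there are finitely many causal states, and that their Markov chain is irreducible and aperiodic.} Its stationary distribution is $\pi$.

A machine of {\em stride} $k$ writes $k$ symbols per cycle. Regrouping these into one symbol preserves the causal states and our assumption. We therefore let $X^t$ be the whole output of cycle $t$, so that every result holds at every fixed stride. ``Markov'' means first-order Markov after regrouping, which includes all patterns of Markov order at most $k$.

The least classical dissipation per cycle found in~\cite{GTVG17} is $k_{\rm B}T\chi^+$, where
\begin{equation}
\chi^+=h_\mu-H(X^1|S^1).
\end{equation}
It is attained by the {\em $\epsilon$-machine}, which stores $S^t$. We write $\chi^-$ for the same quantity evaluated on the time-reversed pattern.

\inlineheading{Quantum generators.}
A {\em generator} $G$ consists of a finite-dimensional memory $M$, a state $\rho$, and completely positive maps $\cE_x$ whose sum preserves the trace and fixes $\rho$. It must reproduce the pattern exactly: $\Pb(x^1\ldots x^n)=\tr\cE_{x^n}\cdots\cE_{x^1}(\rho)$.

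Suppose that the tape arrives in an uncorrelated state $X_{\rm dflt}$ and that all Hamiltonians are degenerate. Landauer's principle bounds the work per cycle by
\begin{equation}
\frac{W_{\rm gen}}{k_{\rm B}T}\geq H(M^0)+H(X_{\rm dflt})-H(X^1M^1)=\left[H(X_{\rm dflt})-h_\mu\right]+\chi_G,
\qquad \chi_G:=h_\mu-H(X^1|M^1).
\end{equation}
The bracket is the free energy stored on the tape, which an extractor can recover~\cite{GTVG17}. As in that work, we call the remainder $\chi_G$ the {\em dissipation}. For quantum maps, this Landauer cost is attained when the work reservoirs of many machines are reset collectively~\cite{LoomisC20a,Thompson25}. We do not consider single-shot or finite-time corrections.

Following~\cite{Thompson18}, a generator is {\em causal} if there is a measurable assignment of pure states $\psi(\past{x})$ to pasts such that $\rho=\Ex\,\psi(\past{X})$ and, almost surely,
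\begin{equation}
\label{eq:causal}
\cE_x\big(\psi(\past{x})\big)=\Pb(x|\past{x})\,\psi(\past{x}x).
\end{equation}
Purity says that whoever has read the tape knows the memory completely, so that nothing oracular is hidden in it. Without it, every finite hidden Markov model would qualify. Causal generators include the $\epsilon$-machine and its quantum encodings~\cite{GuWRV12,MahoneyAC16,Liu19}. Their memory may also depend on much more of the past than the causal state.

We define $\chi_q$ as the infimum of $\chi_G$ over causal generators of every finite dimension. More generally, a machine may write $\nu$ independent copies of the pattern on parallel tapes, using a joint memory. We write $\chi_q^{(\nu)}$ for the corresponding infimum divided by $\nu$, so that $\chi_q=\chi_q^{(1)}$.

\inlineheading{The price of causality.}
Every generator has a time reverse, which generates the reversed pattern. Its dissipation is (lemma~\ref{lem:reverse} in the {\em Technical Appendix})
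\begin{equation}
\bar\chi_G=h_\mu-H(X^1|\bar M),
\end{equation}
where $\bar M$ purifies $M^0$. For a classical memory, $\bar\chi_G$ is the oracular information about the next symbol. Now define
\begin{equation}
\label{eq:Lambda}
\Lambda:=\inf_G\,\max\{\chi_G,\bar\chi_G\},
\end{equation}
where $G$ ranges over {\em all} single-tape generators, including mixed and oracular ones.

\mainresult{res:exact}{For every $\nu$, $\chi_q^{(\nu)}\geq\Lambda$, and $\chi_q^{(\nu)}\to\Lambda$ as $\nu\to\infty$. For Markov patterns, a single tape suffices:
\begin{equation}
\label{eq:Markov}
\chi_q=\Lambda=\inf\,\max\{I(X^0;B),\,I(A;X^1)\}-I(X^0;X^1).
\end{equation}
This infimum is over finite-dimensional pure states of $AB$, and measurements of $A$ and of $B$ whose outcomes are distributed as $(X^0,X^1)$. In each mutual information, only one side has been measured.}

Causality thus has a definite price. A causal machine can imitate an oracular one, provided it pays at least the cost of running that machine backwards. Moreover, $\Lambda$ is the same for a pattern and for its reverse, although $\chi^+$ and $\chi^-$ may differ. Ref.~\cite{Thompson18} asked whether quantum models mitigate the energetic penalty for generating a pattern in the less natural direction. For Markov patterns at any fixed stride, the limiting penalty is zero.

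We outline the reasoning here. Whatever a causal generator discards is unentangled with the memory it keeps, and this forces $\bar\chi_G\leq\chi_G$. The lower bound follows.

For the converse, we place a small ``bath'' inside the memory. The bath supplies the randomness that $G$ consumes, and absorbs what $G$ would discard. It is scrambled by a fixed unitary at each step, so that it acts as a source of noise even though the whole memory is pure. If its contents are recycled efficiently, its entropy grows at the rate $(\chi_G-\bar\chi_G)_+$, where $z_+=\max\{z,0\}$. The total dissipation is at most $\bar\chi_G$ plus this rate. A final step removes the statistical errors and makes the machine stationary.

Several ingredients are borrowed. That pure states can act as heat baths is canonical typicality~\cite{PopescuSW06}. Our recycling combines bits-back coding~\cite{FreyH97} with the exponentially degenerate baths of~\cite{HorodeckiO13}. Its parallel form adapts the known work cost of a quantum channel~\cite{Faist15,Faist21}; see~\cite{Douglas26} for related work on repeated use of a channel with a closed bath.

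\inlineheading{Crypticity remains an obstruction.}
Formula~\eqref{eq:Lambda} lets us rule out even approximate reversibility.

\mainresult{res:gap}{$\Lambda>0$ if and only if $C_\mu>E$. Every causal quantum generator of a pattern with non-zero crypticity therefore dissipates at least a fixed positive amount per tape and cycle, whatever its dimension and the number of tapes.}

Lemma~\ref{lem:gap} gives an explicit bound in terms of the canonical correlations between past and future. Its closest relative is in cryptography, where Salvail, Schaffner and Sot\'akov\'a showed that quantum realizations of non-trivial joint distributions leak information~\cite{Salvail09}.

\inlineheading{A general quantum saving.}
The $\epsilon$-machine has $(\chi_G,\bar\chi_G)=(\chi^+,0)$. The retrodictive generator of~\cite{BoydMC18} has $(0,\chi^-)$. The first fills the internal bath and the second drains it. Alternating between them gives a saving that needs neither parallel tapes nor the Markov property.

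\mainresult{res:half}{Suppose that $C_\mu>E$. If the reversed pattern has finitely many causal states, then
\begin{equation}
\label{eq:harmonic}
\chi_q\leq\frac{\chi^+\chi^-}{\chi^++\chi^-}.
\end{equation}
Without that condition, the bound holds with $h_\mu$ in place of $\chi^-$. In particular, $\chi_q\leq\chi^+/2$ for time-reversible patterns.}

\inlineheading{Simple example: simpler is not always better.}
The {\em perturbed coin} is the binary Markov chain that changes value with probability $p$ at each step. We take stride one and $p\notin\{0,\frac12,1\}$. Then $\chi^\pm=h_\mu=h(p)$ and $E=\ln2-h(p)$. The least memory entropy of a causal generator is $C_q=h\big(\frac12+\sqrt{p(1-p)}\big)$, attained by the qubit model of~\cite{GuWRV12}.

\mainresult{res:coin}{For the perturbed coin, every causal generator of least memory entropy dissipates $C_q-E$, which strictly exceeds $\chi_q$. Furthermore, $\frac12h(p)-4p\leq\chi_q\leq\frac12h(p)$.}

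Since $h(p)/p\to\infty$ as $p\to0$, the factor $\frac12$ in Result~\ref{res:half} cannot be lowered. Table~\ref{tab:coin} compares the machines. Ref.~\cite{Thompson25} gives an example in which a larger dimension lowers the work cost by lowering the memory entropy. Here the work cost falls only if the memory entropy rises.

\begin{table}[h]
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Machine & Dissipation per cycle & Ratio to $\chi^+$ as $p\to0$\\
\hline
$\epsilon$-machine & $h(p)$ & $1$\\
Simplest causal quantum generator & $C_q-E=h(p)-2p+O(p^2)$ & $1$\\
Infimum over causal quantum generators & $\frac12h(p)-O(p)$ & $\frac12$\\
\hline
\end{tabular}
\caption{\label{tab:coin}{\bf Dissipation for the perturbed coin}, in units of $k_{\rm B}T$, on one tape at stride one.}
\end{table}

\inlineheading{Discussion and outlook.}
Classically, a record of the distant past can only add to the dissipation of a causal generator. In a quantum memory, the same record can be scrambled and spent as randomness, without biasing the outputs. Formula~\eqref{eq:Lambda} measures how far this can be taken.

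Three questions remain open. For non-Markov patterns on a single tape we have proved $\chi_q\geq\Lambda$ and Result~\ref{res:half}, but not equality. We have no bound on the dimension needed to approach the infimum in~\eqref{eq:Lambda}. Finally, our machines use a memory that grows without bound as they approach the limit, and we have not tried to economize on it. It would be interesting to know how much of the saving survives in a device of a few qubits.

\appendix
\section*{TECHNICAL APPENDIX}

If $h_\mu=0$, our assumptions make the pattern constant and all claims trivial, so let $h_\mu>0$. Besides textbook facts (strong subadditivity, Uhlmann's theorem, steering of ensembles from a purification, gentle measurement), we use the following.

\begin{itemize}
\item[(T1)] {\em Continuity}~\cite{Winter16}. If two states of $XB$ are within trace distance $\delta$, their values of $H(X|B)$ differ by at most $2\delta\ln\dim X+(1+\delta)h\big(\frac{\delta}{1+\delta}\big)$.
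\item[(T2)] {\em Synchronization}~\cite{TraversC11}. For a finite $\epsilon$-machine, $u(m):=H(S^m|X^1\ldots X^m)$ decays exponentially in $m$.
\item[(T3)] {\em Concentration}~\cite{MeckesM13}. Let $F$ be a real function of independent Haar unitaries of dimensions at least $D$, which is $1$-Lipschitz for the $\ell_2$ sum of the Hilbert--Schmidt metrics. Then $\Pb(|F-\Ex F|>t)\leq2e^{-c_0Dt^2}$ for a universal $c_0>0$.
\item[(T4)] {\em Recovery}~\cite{FawziR15}. For every state $\omega_{UVC}$ there is a channel $\mathcal R:V\to VC$ with $F(\omega_{UVC},\mathcal R(\omega_{UV}))\geq e^{-I(U;C|V)/2}$, where $F(\omega,\omega')=\|\sqrt\omega\sqrt{\omega'}\|_1$.
\item[(T5)] {\em Frenkel's formula}~\cite{Frenkel23}. For positive semidefinite matrices $A,B$, with $(\cdot)_-$ the negative part,
\[
\tr A(\ln A-\ln B)=\tr(A-B)+\int_{-\infty}^{\infty}\frac{\tr\big((1-t)A+tB\big)_-}{|t|(t-1)^2}\,dt.
\]
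\end{itemize}

Suppose that a measurement with effects $\mathsf E=\{E_x\}$ is applied to $\rho$. The outcome and the purifying system are left in the state $\bigoplus_x(\sqrt\rho E_x\sqrt\rho)^{T}$. Hence
\begin{equation}
\label{eq:cbar}
\bar c(\mathsf E,\rho):=H(X|\bar M)=H\Big(\bigoplus_x\sqrt\rho E_x\sqrt\rho\Big)-H(\rho)=H\Big(\bigoplus_x\sqrt{E_x}\rho\sqrt{E_x}\Big)-H(\rho).
\end{equation}
By Uhlmann's theorem and (T1), a change of $o(1)$ in $\rho$ changes $\bar c$ by $o(1)(1+\ln\dim X)$, uniformly in the dimension of $M$.

For a generator, we put $E_x=\cE_x^*(\id)$, $\bar c=\bar c(\mathsf E,\rho)$ and $c=H(X^1|M^1)$. Then
\begin{equation}
\label{eq:max}
\max\{\chi_G,\bar\chi_G\}=h_\mu-\min\{c,\bar c\}=h_\mu-\bar c+(\bar c-c)_+.
\end{equation}

\begin{lemma}[Time reversal]
\label{lem:reverse}
For every generator, the reversed pattern has a generator with $c$ and $\bar c$ interchanged. Hence $\Lambda$ is invariant under time reversal.
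\end{lemma}
\begin{proof}
We use the reversal of Crooks~\cite{Crooks08}. Restrict $M$ to the support of $\rho$, which is invariant under every $\cE_x$, and set
\[
\bar\cE_x(\sigma)=\rho^{1/2}\cE_x^*(\rho^{-1/2}\sigma\rho^{-1/2})\rho^{1/2}.
\]
The sum of these maps preserves the trace and fixes $\rho$. Also $\tr\bar\cE_{x^n}\cdots\bar\cE_{x^1}(\rho)=\tr\cE_{x^1}\cdots\cE_{x^n}(\rho)$, so they generate the reversed pattern. Since $\bar\cE_x(\rho)=\sqrt\rho E_x\sqrt\rho$, the new value of $c$ is the old value of $\bar c$. The construction is an involution, so the converse holds too.
\end{proof}

\begin{theorem}[Lower bound]
\label{thm:lower}
Every causal generator has $\bar\chi_G\leq\chi_G$. Moreover, $\chi_q^{(\nu)}\geq\Lambda$ for all $\nu$.
\end{theorem}
\begin{proof}
Write $\cE_x(\sigma)=\tr_JK_x\sigma K_x^\dagger$ with $K_x:M\to M\otimes J$. By~\eqref{eq:causal}, $K_x$ takes $\psi(\past x)$ to a vector whose marginal on $M$ is pure, that is, to a product vector. After one step, the state is therefore separable between $J$ and $X^1M^1$. So $H(X^1M^1J)\geq H(X^1M^1)$. Given $X^1$, the state of $\bar MM^1J$ is pure, so $H(X^1M^1J)=H(X^1\bar M)$. Subtracting $H(\rho)$ gives $\bar c\geq c$.

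Now let $G$ be a causal generator for $\nu$ tapes. Ignoring all outputs but the $i$th gives a single-tape generator $G_i$, with values $c_i$ and $\bar c_i$. Strong subadditivity gives $\sum_ic_i\geq c$ and $\sum_i\bar c_i\geq\bar c\geq c$. The direct sum of the $G_i$, with weights $1/\nu$ in its stationary state, is a single-tape generator whose values are the averages of the $c_i$ and of the $\bar c_i$. Thus $\Lambda\leq h_\mu-c/\nu=\chi_G/\nu$.
\end{proof}

\inlineheading{Building causal generators.}
A {\em block state} is a unit vector $\Phi$ on $A_1\ldots A_NZ$. Each cell $A_j$ has a basis labelled by output symbols, and $Z$ is any finite-dimensional system. The {\em law} of $\Phi$ is the distribution obtained by measuring all the cells. Its {\em score} is
\begin{equation}
\cS(\Phi)=\frac1N\sum_{j=1}^NH(X^j|A_{j+1}\ldots A_NZ),
\end{equation}
where $X^j$ is the outcome of measuring $A_j$ and the earlier cells are traced out.

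The next lemma stores such a state as a buffer of future outputs. Superpositions of future words were used as memory states in~\cite{MahoneyAC16}, and classical buffers in~\cite{Garner21}.

\begin{lemma}[From block states to exact causal generators]
\label{lem:buffer}
Let $N\to\infty$ and $\nu=\nu(N)\leq N$. Let $\Phi_N$ be block states whose laws $Q$ satisfy $\|Q-\Pb\|_1\to0$, where $\Pb$ is the law of $N$ steps of $\nu$ independent tapes. Then $\chi_q^{(\nu)}\leq h_\mu-\cS(\Phi_N)/\nu+o(1)$.
\end{lemma}
\begin{proof}
In this proof, $X$, $S$ and $\pi$ refer to the $\nu$ tapes jointly. We write $s\cdot x$ for the causal state reached from $s$ by the word $x$. Let $m=\lceil\sqrt N\rceil$. There is a $\theta$ with $N^2\theta\to0$ that bounds each of the following:
\begin{itemize}
\item $H(S^m|X^1\ldots X^m)$, by (T2);
\item $\max_s\|\Pb(S^N|S^0=s)-\pi\|_1$, by aperiodicity;
\item the probability of some word $w$ of length $m$ with $\Pb(w)>0$, since some such word has probability at most $e^{-mh_\mu}$.
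\end{itemize}
Write $\Phi_N=\sum_x\sqrt{Q(x)}\ket x\ket{e_x}$ with unit vectors $e_x$, and set $\Psi=\sum_x\sqrt{\Pb(x)}\ket x\ket{e_x}$. Then $\|\Phi_N-\Psi\|^2\leq\|Q-\Pb\|_1\to0$.

{\em The machine.} Call $t$ a {\em renewal} if the time since the last completion of $w$, at or before $t$, is a multiple of $N$. Almost every past contains $w$, so renewals are determined by the past. Let $r=(s,y)$ record the causal state and the last $m$ symbols at a renewal. Given $r$ and the next $N$ symbols $x$, let $\tau\leq N$ be the time to the next renewal, and $r'$ the record at that time. Define
\[
\Psi_r=\sum_x\sqrt{\Pb(x|s)}\,\ket x\ket{e_x}\ket{\tau(r,x),r'(r,x)}_C.
\]
The memory space is $\bigoplus_{j=0}^{N-1}A_{j+1}\ldots A_NZC$, where $j$ is the {\em age}. One step first reads the age, say $j-1$. It then measures and removes $A_j$, outputs the result, and tests whether $\tau\leq j$. If so, it reads $r'$ and replaces the memory with $\Psi_{r'}$ at age $0$. Otherwise the age becomes $j$.

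The result of the test, and the value of $r'$ when it is read, are determined by $r$ and the symbols already output. So these measurements cause no disturbance. The memory is thus a pure state determined by the past, and the outputs have exactly the right conditional probabilities. This is a causal generator.

{\em Statistics at a renewal.} Let $\mu\geq1/N$ be the probability of a renewal at time $0$. By a union bound, $\Pb(\tau<N\,|\,\text{renewal})\leq N\theta/\mu\leq N^2\theta$. The events ``renewal at $0$'' and ``renewal at $-N$'' have equal probability, and differ only if $w$ is completed in $(-N,0]$. Given the second event, the law of $S^0$ is within $\theta$ of $\pi$. Given the first, it is therefore within $\theta+N^2\theta$ of $\pi$.

Each age $j$ consequently has probability at least $(1-o(1))/N$. Conditioned on an age $m<j\leq N-m$, the joint state of the last output and the memory is within $o(1)$, uniformly in $j$, of the state obtained by setting $\tau=N$ and drawing $s$ from $\pi$. In that state, $C$ holds $s\cdot x$ and a copy of the last $m$ cells. The copying is an isometry on cells still in memory, and can be ignored. So it suffices to evaluate $H(X^j|A_{j+1}\ldots A_NZS^N)$ on
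\[
\Theta=\sum_{s,x,s'}\sqrt{\Pb(S^0=s,x,S^N=s')}\,\ket s\ket x\ket{e_x}\ket{s'}.
\]

{\em Removing the boundary states.} Define $\Theta'$ in the same way, but from the distribution
\[
\Pb(S^0=s|x^1\ldots x^m)\,\Pb(x)\,\Pb(S^N=s'|x^{N-m+1}\ldots x^N).
\]
The squared Hellinger distance is at most the relative entropy, so
\[
\|\Theta-\Theta'\|^2\leq I(S^0;X^{m+1}\ldots X^N|X^1\ldots X^m)+H(S^N|X^{N-m+1}\ldots X^N)\leq2\theta.
\]
For the first term we used that $S^m$ shields $X^{m+1}\ldots X^N$ from everything earlier. Now $\Theta'$ is obtained from $\Psi$ by one isometry on the first $m$ cells and another on the last $m$. For $m<j\leq N-m$, neither changes the conditional entropy.

By (T1), the conditional entropy at each such age is within $o(\nu)$ of $H(X^j|A_{j+1}\ldots A_NZ)$ evaluated on $\Phi_N$. The age is a classical part of the memory, and all these conditional entropies lie in $[0,O(\nu)]$. Since $m/N\to0$, averaging over ages gives $H(X^1|M^1)\geq\cS(\Phi_N)-o(\nu)$.
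\end{proof}

We obtain block states from {\em bath circuits}. Such a circuit has a working register $M$ of dimension $d$, initially in a state $\rho_0$, and baths $B_j=\bigoplus_{\ell\in L_j}\mathbb C^{D_\ell}$ for $0\leq j\leq N$. We call $\ell$ the {\em level}, and require $|L_0|=1$. Step $j$ has one Kraus operator per output symbol,
\[
K_{j,x}=V_{j,x}\big(\sqrt{E_{j,x}}\otimes\id\big),
\]
where $\mathsf E_j=\{E_{j,x}\}$ is a measurement of $M$ and the $V_{j,x}:MB_{j-1}\to MB_j$ are isometries. In the {\em thermalized run} of the circuit, each step is preceded by measuring the level and replacing the bath with the maximally mixed state of that level.

\begin{lemma}[Scrambling replaces thermalization]
\label{lem:scramble}
Suppose that $|L_j|\leq L$ and $d\leq D\leq D_\ell\leq D_{\max}$ for all levels. Let $\zeta=C_0N(dL\dim X)^{3/2}D^{-1/2}$, with $C_0$ a universal constant. Then there is a block state $\Phi$ whose law is within $\zeta$ of the output law of the thermalized run, and
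\begin{equation}
\label{eq:score}
N\cS(\Phi)\geq\sum_{j=1}^N\bar c(\mathsf E_j,\rho'_{j-1})-\Ex\ln D_{\ell_N}-\ln(dL)-\zeta\ln D_{\max}.
\end{equation}
Here $\ell_N$ is the final level of the thermalized run, and $\rho'_j$ is within $\zeta$ in trace norm of that run's state of $M$ after step $j$.
\end{lemma}
\begin{proof}
Start from a purification $\psi_0$ of $\rho_0$ on $MB_0$. In place of the thermalization before step $j$, apply a unitary $U_j=\bigoplus_\ell U_{j,\ell}$ to the bath. Set
\[
\Phi=\sum_x\ket x\otimes K_{N,x^N}U_N\cdots K_{1,x^1}U_1\psi_0,\qquad Z=MB_N.
\]

Let $\Gamma$ be the channel that measures the level, keeps $M$ and the level, and discards the rest of the bath. A thermalized step followed by $\Gamma$ depends on its input $\sigma$ only through $\Gamma(\sigma)$. It therefore defines a channel $\mathcal T_j$ from ($M$, level) to (output, $M$, level).

Take the $U_{j,\ell}$ to be independent Haar unitaries. Averaging over them is exactly the thermalization. For a unit input vector $\psi$, the state of (output, $M$, level) after the step is thus a random matrix with mean $\mathcal T_j\Gamma(\psi)$ and size at most $n_0=dL\dim X$. The real and imaginary parts of its entries have the form $\langle\psi|U_j^\dagger OU_j|\psi\rangle$ with $\|O\|\leq1$. They are $2$-Lipschitz, so by (T3) they have variance $O(1/D)$. The expected deviation from the mean in trace norm is therefore at most $C_0n_0^{3/2}D^{-1/2}=\zeta/N$.

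Let $\omega_j$ be the joint state of the first $j$ outputs, $M$ and the level. Fix $U_1,\ldots,U_{j-1}$ and average the last bound over the earlier outputs. This shows that some $U_j$ gives $\|\omega_j-\mathcal T_j(\omega_{j-1})\|_1\leq\zeta/N$. Choose the unitaries successively in this way. Channels contract the trace norm, so each $\omega_j$ is within $\zeta$ of its thermalized counterpart. Let $\rho'_j$ be its marginal on $M$.

Let $\sigma_j$ be the state of $MB_j$ with the outputs ignored, and let $F$ purify $\sigma_{j-1}$. There is one Kraus operator per outcome, so $H(X^jMB_j)=H(X^jF)$. Hence
\[
H(X^j|MB_j)=H(X^j|F)+H(\sigma_{j-1})-H(\sigma_j)\geq\bar c(\mathsf E_j,\rho'_{j-1})+H(\sigma_{j-1})-H(\sigma_j),
\]
because $F$ is part of a purification of $\rho'_{j-1}$. The later steps map $MB_j$ isometrically into $A_{j+1}\ldots A_NZ$, so the left side is the $j$th term of the score. Now sum over $j$, and use $H(\sigma_0)=0$. Measuring the level cannot decrease the entropy, so $H(\sigma_N)\leq\ln(dL)+\Ex\ln D_{\ell_N}+\zeta\ln D_{\max}$.
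\end{proof}

\inlineheading{Recycling on many tapes.}
It remains to construct bath circuits whose baths grow slowly.

\begin{theorem}[Parallel achievability]
\label{thm:parallel}
For every generator $G$, $\limsup_{\nu\to\infty}\chi_q^{(\nu)}\leq\max\{\chi_G,\bar\chi_G\}$.
\end{theorem}
\begin{proof}
The Kraus operators of $\cE_x$ can be written as $L_{x,i}\sqrt{E_x}$ with $\sum_iL_{x,i}^\dagger L_{x,i}=\id$. The operators $\bigoplus_xL_{x,i}$ define a channel $\cN$ that takes $\sigma=\bigoplus_x\sqrt{E_x}\rho\sqrt{E_x}$ to $\omega=\bigoplus_x\cE_x(\rho)$. By~\eqref{eq:cbar}, $H(\sigma)-H(\omega)=\bar c-c$.

Fix $\varepsilon>0$, and call a quantity {\em small} if it decays exponentially in $\nu$. Let $\Pi$ project onto the eigenvalues of $\sigma^{\otimes\nu}$ that are at least $e^{-\nu(H(\sigma)+\varepsilon)}$. Let $\Pi'$ project onto those of $\omega^{\otimes\nu}$ that are at most $e^{-\nu(H(\omega)-\varepsilon)}$. Both are block diagonal in the output, and both miss only a small probability.

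Let $L_i$ now denote the $e^{O(\nu)}$ Kraus operators of $\cN^{\otimes\nu}$, multiplied by $\Pi$ on the right and by $\Pi'$ on the left. By gentle measurement, the map $\tilde\cN=\sum_iL_i(\cdot)L_i^\dagger$ differs by a small amount from $\cN^{\otimes\nu}$ on a purification of $\sigma^{\otimes\nu}$. Furthermore, $R:=\sum_iL_i^\dagger L_i\leq\id$, the quantity $\tr\sigma^{\otimes\nu}(\id-R)$ is small, and
\[
\sum_iL_iL_i^\dagger=\Pi'\cN^{\otimes\nu}(\Pi)\Pi'\leq e^{\nu(H(\sigma)+\varepsilon)}\Pi'\omega^{\otimes\nu}\Pi'\leq e^{\nu(\bar c-c+2\varepsilon)}\id.
\]

Put $t=\lceil e^{\nu((\bar c-c)_++3\varepsilon)}\rceil$. Consider any $D'\geq D:=\lceil e^{C_1\nu}\rceil$, where $C_1$ is a sufficiently large constant depending on $G$. Let $W_i$ be independent $tD'\times D'$ matrices of independent centred complex Gaussians of variance $1/(tD')$. Set $Y=\sum_iL_i\otimes W_i$ and $g_{ii'}=\tr(W_iW_{i'}^\dagger)/D'$. Wick's formula gives
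\[
\Ex\,(Y^\dagger Y-R\otimes\id)^2=\frac1t\sum_{i,i'}L_i^\dagger L_{i'}L_{i'}^\dagger L_i\otimes\id\leq e^{-\nu\varepsilon}\id,
\qquad
\Ex\,|g_{ii'}-\delta_{ii'}|^2=\frac1{tD'^2}.
\]
Let $\xi$ purify $\sigma^{\otimes\nu}\otimes\id/D'$. By Markov's inequality, some realization makes both $\|(Y^\dagger Y-R\otimes\id)\xi\|$ and $\|g-\id\|$ small, uniformly in $D'$.

Write $Y=V|Y|$, where $V=\bigoplus_xV_x$ is an isometry. This is possible because $t\geq1$. Then
\[
\|(V-Y)\xi\|=\|(\id-|Y|)\xi\|\leq\|(\id-Y^\dagger Y)\xi\|\leq\sqrt{\tr\sigma^{\otimes\nu}(\id-R)}+\|(Y^\dagger Y-R\otimes\id)\xi\|
\]
is small. Applying $Y$ with a maximally mixed bath, and then discarding the bath, gives the map $\sum_{i,i'}g_{ii'}L_i(\cdot)L_{i'}^\dagger$. On any state, including one with a reference system, this differs from $\tilde\cN$ by at most $\|g-\id\|$ in trace norm. So $V$ with a maximally mixed bath implements $\cN^{\otimes\nu}$, up to a small error, on every extension of $\sigma^{\otimes\nu}$.

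Take $N=\nu$, and form a bath circuit from these isometries and the measurement $\mathsf E^{\otimes\nu}$. It starts from $\rho^{\otimes\nu}$, and has one level at each time $j$, of dimension $Dt^j$. Replace the steps of $G^{\otimes\nu}$ by thermalized steps one at a time, from last to first. Each replacement acts on an extension of $\sigma^{\otimes\nu}$, so the total error is small. For large $C_1$, $\zeta$ is small as well, while $\ln D_{\max}=O(\nu^2)$. Lemma~\ref{lem:scramble} then gives $\cS(\Phi)/\nu\geq\bar c-(\bar c-c)_+-3\varepsilon-o(1)$. Lemma~\ref{lem:buffer} and~\eqref{eq:max} complete the proof, since $\varepsilon$ is arbitrary.
\end{proof}

\inlineheading{Recycling on one tape.}
Without parallel copies we cannot restrict to typical subspaces, so we let the level fluctuate instead.

A {\em diagonal step} on a $d$-dimensional register first applies $\sqrt{E_x}$ and outputs $x$. It then measures the register in an orthonormal basis $\{\ket a\}$. Finally, it prepares the element $\ket b$ of a second orthonormal basis with probability $T_x(b|a)$. Both bases may depend on $x$. For a given input state, let $p(x,a)$ and $p'(x,b)$ be the resulting probabilities. The {\em increment} of the step is the random variable
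\begin{equation}
\label{eq:increment}
\delta=\ln\frac{p'(x,b)}{p(x,a)},\qquad\text{for which}\qquad\Ex\,\delta=H(p)-H(p').
\end{equation}

\begin{lemma}[Single-tape recycling]
\label{lem:recycle}
For each $N$, consider a protocol of $N$ diagonal steps whose outputs have the law of the pattern. Let step $j$ have measurement $\mathsf E_j$, input state $\rho_{j-1}$ and increment $\delta_j$. Suppose that the steps and their input states come from a finite list independent of $N$. Fix $\kappa\geq0$, let $Y_j=\sum_{i\leq j}(\delta_i+\kappa)$, and suppose that $\min_{0\leq j\leq N}Y_j/N\to0$ in probability. Then
\begin{equation}
\chi_q\leq h_\mu+\limsup_{N\to\infty}\frac1N\Big[\Ex Y_N-\sum_{j=1}^N\bar c(\mathsf E_j,\rho_{j-1})\Big].
\end{equation}
\end{lemma}
\begin{proof}
Fix $\varepsilon>0$. A {\em live} level is a real number $\ell$. It has basis $\ket{\ell,i,r}$, where $1\leq i\leq\lceil e^\ell\rceil$ and $r\in\mathbb Z_d$. The initial level is $2\varepsilon N$.

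Fix a step and an output $x$, and label the basis $\{\ket a\}$ by $\mathbb Z_d$. Suppose that $\ell\geq\varepsilon N$ and $p(x,a)>0$. Partition the values of $i$ into classes indexed by $b$. Let class $b$ have size within $1$ of $T_x(b|a)\lceil e^\ell\rceil$, and be empty if $T_x(b|a)=0$. For $i$ in class $b$, define
\[
V_x\ket a\ket{\ell,i,r}=e^{2\pi\mathrm i\,ar/d}\ket b\ket{\ell',i',r},\qquad\ell'=\ell+\ln\frac{p'(x,b)}{p(x,a)}+\kappa+\varepsilon.
\]
Given $(b,\ell')$, each $a$ determines $\ell$. The number of triples $(a,\ell,i)$ sent to $(b,\ell')$ is thus at most
\[
\sum_a\Big(T_x(b|a)\frac{p(x,a)}{p'(x,b)}e^{\ell'-\varepsilon}+2\Big)\leq e^{\ell'-\varepsilon}+2d.
\]
As $\ell'\geq\varepsilon N-O(1)$, this is less than $e^{\ell'}$ for large $N$. So these triples can be given distinct labels $i'$.

Move every other live basis vector, unchanged, into a new {\em frozen} copy of its level, labelled by the time of freezing. On frozen levels let $V_x$ be the identity. This defines an isometry. There are finitely many possible increments, so only polynomially many levels are reachable. Their dimensions lie between $e^{\varepsilon N-O(1)}$ and $e^{O(N)}$. Hence $\zeta$ is exponentially small in $N$.

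In the thermalized run, $r$ is uniform and is then discarded, which dephases $a$. The uniform label $i$ samples $T_x(b|a)$ up to an exponentially small error. Until it freezes, the run therefore follows the protocol, with level $2\varepsilon N+Y_j+\varepsilon j$, up to a total error $o(1)$. In the protocol, pairs with $p(x,a)=0$ never occur, and this level falls below $\varepsilon N$ with probability $o(1)$. So the outputs and the states of $M$ agree with the protocol up to $o(1)$, and $\Ex\ln D_{\ell_N}\leq\Ex Y_N+3\varepsilon N+o(N)$. Apply lemmas~\ref{lem:scramble} and~\ref{lem:buffer} with $\nu=1$, and let $\varepsilon\to0$.
\end{proof}

\begin{result}[The quantum limit]
\label{res:exact}
For all $\nu$, $\chi_q^{(\nu)}\geq\Lambda$, and $\lim_\nu\chi_q^{(\nu)}=\Lambda$. For Markov patterns, equation~\eqref{eq:Markov} holds.
\end{result}
\begin{proof}
The first sentence follows from theorems~\ref{thm:lower} and~\ref{thm:parallel}.

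Let the pattern be Markov, and let $G$ be any generator. Put $\rho_x=\cE_x(\rho)/\Pb(x)$, choosing $\rho_x$ arbitrarily if $\Pb(x)=0$. Then $\tr E_y\rho_x=\Pb(y|x)$. So the maps
\begin{equation}
\label{eq:MP}
\sigma\mapsto\tr(E_x\sigma)\,\rho_x
\end{equation}
generate the same pattern, with the same $\rho$, $c$ and $\bar c$.

These maps form a diagonal step. Take $\{\ket a\}$ to be an eigenbasis of $\sqrt{E_x}\rho\sqrt{E_x}$, take $\{\ket b\}$ to be an eigenbasis of $\rho_x$, and let $T_x(b|a)$ be the corresponding eigenvalue of $\rho_x$. By~\eqref{eq:cbar} and~\eqref{eq:increment}, $\Ex\,\delta=\bar c-c$.

Repeat this step. Given the outputs, the pairs $(b^j,a^{j+1})$ are independent, with laws that depend only on $(x^j,x^{j+1})$. The pattern is mixing, so the increments are stationary and ergodic. With $\kappa=(c-\bar c)_+$, the walk $Y_j$ has drift $(\bar c-c)_+\geq0$, and the ergodic theorem gives the hypothesis of lemma~\ref{lem:recycle}. That lemma and~\eqref{eq:max} give $\chi_q\leq\max\{\chi_G,\bar\chi_G\}$. Hence $\chi_q=\Lambda$.

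For the last form in~\eqref{eq:Markov}, take $A=\bar M$ and $B=M$. Measure $A$ so as to steer $B$ into the ensemble $\{\Pb(x),\rho_x\}$, and measure $B$ with $\mathsf E$. The outcomes are distributed as $(X^0,X^1)$, with $I(X^0;B)=H(X^0)-c$ and $I(A;X^1)=H(X^0)-\bar c$. Conversely, any such state and measurements define a generator by~\eqref{eq:MP}, for which the same identities hold. Finally, $h_\mu=H(X^0)-I(X^0;X^1)$.
\end{proof}

\inlineheading{A gap independent of dimension.}
Let $U=X^{-n+1}\ldots X^0$ and $V=X^1\ldots X^n$. Their {\em canonical correlations} are the singular values of the matrix $\Pb(u,v)/\sqrt{\Pb(u)\Pb(v)}$. Let $\pi_{\min}$ be the least probability of a causal state.

\begin{lemma}[Explicit gap]
\label{lem:gap}
For every $n$ and every canonical correlation $\lambda$ of $U$ and $V$,
\begin{equation}
n\Lambda\geq\tfrac1{81}\,\pi_{\min}^2\lambda^6(1-\lambda)^2-H(S^0|U).
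\end{equation}
\end{lemma}
\begin{proof}
Let $G$ be any generator. The chain rule and data processing give $H(U|M^0)\geq nc$, because the later outputs and $M^0$ are produced from the memory that follows each output. Likewise $H(V|\bar M)\geq n\bar c$, because $\bar MX^1\ldots X^{j-1}$ is part of a purification of $M^{j-1}$. Letting $n\to\infty$ shows that $c,\bar c\leq h_\mu$. So $\Lambda\geq0$, and we may assume that $\lambda>0$. Since $H(U|V)=H(V|U)\leq nh_\mu+H(S^0|U)$,
\begin{equation}
\label{eq:Delta}
\Delta:=\max\{I(U;M^0),I(\bar M;V)\}-I(U;V)\leq n\max\{\chi_G,\bar\chi_G\}+H(S^0|U).
\end{equation}

Choose real functions $f(U)$ and $g(V)$ of unit mean square with $\Ex[f|V]=\lambda g$ and $\Ex[g|U]=\lambda f$. Both conditional expectations factor through $S^0$. A function of $S^0$ of mean square at most $1$ is bounded by $\pi_{\min}^{-1/2}$. Thus $|f|,|g|\leq K:=1/(\lambda\sqrt{\pi_{\min}})$.

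Let $\psi$ be the purification of $\rho$ on $\bar MM$, and let $\bigoplus_u\omega_u$ be the state of $UM^0$. Some measurement $\{F_u\}$ of $\bar M$ steers $M$ into the $\omega_u$. Running the generator is a measurement $\{E_v\}$ of $M$, and $\langle F_u\otimes E_v\rangle_\psi=\Pb(u,v)$. The observables $A=\sum_uf(u)F_u$ and $B=\sum_vg(v)E_v$ therefore satisfy $\langle A\otimes B\rangle_\psi=\lambda$.

Dilate the measurement $\{E_v\}$ to an isometry $M\to VC$. Then $I(U;C|V)=I(U;M^0)-I(U;V)\leq\Delta$. Apply (T4), followed by a channel that inverts the isometry. We obtain states $\sigma_v$ such that, for $\omega'_u=\sum_v\Pb(u,v)\sigma_v$, the fidelity between $\bigoplus_u\omega_u$ and $\bigoplus_u\omega'_u$ is at least $e^{-\Delta/2}$. Hence $\sum_u\|\omega_u-\omega'_u\|_1\leq2\sqrt\Delta$.

By Uhlmann's theorem, $\sum_v\Pb(v)\sigma_v$ has a purification $\psi'$ with $\|\psi-\psi'\|_1\leq2\sqrt\Delta$. Let $\{F'_v\}$ steer $\psi'$ into the $\Pb(v)\sigma_v$, and put $A'=\sum_vg(v)F'_v$. We have $\sum_uf(u)\omega'_u=\lambda\sum_vg(v)\Pb(v)\sigma_v$, and $A'^2\leq\sum_vg(v)^2F'_v$. It follows that
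\[
\big\|\tr_{\bar M}[(A-\lambda A')\psi]\big\|_1\leq4K\sqrt\Delta,\qquad\langle A'^2\rangle_\psi\leq1+K^2\sqrt\Delta.
\]
Exchanging the two sides gives an observable $B'$ on $M$ with the corresponding properties relative to $B$. All four observables have norm at most $K$. Replace $A$ and then $B$, and use the Cauchy--Schwarz inequality:
\[
\lambda=\langle A\otimes B\rangle_\psi\leq\lambda^2\langle A'\otimes B'\rangle_\psi+8K^2\sqrt\Delta\leq\lambda^2+9K^2\sqrt\Delta.
\]
So $\Delta\geq\pi_{\min}^2\lambda^6(1-\lambda)^2/81$. Combine this with~\eqref{eq:Delta} and take the infimum over $G$.
\end{proof}

\begin{result}[Crypticity forces dissipation]
\label{res:gap}
$\Lambda>0$ if and only if $C_\mu>E$.
\end{result}
\begin{proof}
If $C_\mu=E$, then $S^1$ is a function of $X^2X^3\ldots$, and so $H(X^1|S^1)\geq h_\mu$. The $\epsilon$-machine is causal, so $0\leq\Lambda\leq\chi^+\leq0$.

For the converse, let $\Pi_S,\Pi_U,\Pi_V,\Pi_F$ be the conditional expectations given $S^0,U,V,\future X$, viewed as projections on square-integrable functions of the pattern. Then $\Pi_V\Pi_U=\Pi_V\Pi_S\Pi_U$. Since $\Pi_S$ has finite rank, martingale convergence shows that this tends to $\Pi_F\Pi_S$ in norm as $n\to\infty$. The canonical correlations thus converge to the singular values of $\Pi_F\Pi_S$. Also $H(S^0|U)=u(n)\to0$. If $\Lambda=0$, lemma~\ref{lem:gap} forces each of these singular values to be $0$ or $1$.

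The functions of $S^0$ then split into two orthogonal subspaces. One consists of functions of $\future X$, and the other is orthogonal to all functions of $\future X$. For any future word $v$, the function $\Pb(v|S^0)$ is orthogonal to the second subspace, so it lies in the first. These functions separate the causal states. Hence $S^0$ is a function of $\future X$, and $C_\mu=E$.
\end{proof}

\begin{result}[A general saving]
\label{res:half}
Let $C_\mu>E$. Then $\chi_q\leq\chi^+h_\mu/(\chi^++h_\mu)$. If the reversed pattern has finitely many causal states, then~\eqref{eq:harmonic} holds.
\end{result}
\begin{proof}
By Result~\ref{res:gap}, $\chi^+>0$. We begin with the second claim. Let $S_-^j$ be the causal state of the reversed pattern. It is a function of $X^{j+1}X^{j+2}\ldots$ that shields these symbols from the past, and $S_-^{j-1}$ is determined by $X^j$ and $S_-^j$. Moreover,
\[
H(X^j|S_-^j)=h_\mu,\qquad H(X^j|S_-^{j-1})=h_\mu-\chi^-.
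\]
Put $n=\lfloor N\chi^-/(\chi^++\chi^-)\rfloor$. Let $R^j=S^j$ for $j\leq n$, and $R^j=S_-^j$ for $j>n$.

For every $j$, the history $R^0X^1\ldots X^{j-1}R^{j-1}$ is determined by $R^{j-1}$ and the symbols before time $j$. The pair $X^jR^j$ is determined by $R^{j-1}$ and the symbols from time $j$ on. These two sets of symbols are independent given $R^{j-1}$. So the transition probabilities $\Pb(X^jR^j|R^{j-1})$ define a classical protocol that outputs the pattern. It uses three kinds of diagonal step, each with
\[
\bar c(\mathsf E_j,\rho_{j-1})=H(X^j|R^{j-1}),\qquad\Ex\,\delta_j=H(X^jR^{j-1})-H(X^jR^j).
\]
For $j\leq n$ these values are $h_\mu$ and $\chi^+$. For $j>n+1$ they are $h_\mu-\chi^-$ and $-\chi^-$. The remaining step contributes $O(1)$.

In each phase the increments are stationary functions of the ergodic pattern. Take $\kappa=0$. Up to fluctuations that are uniformly $o(N)$ in probability, $Y_j$ rises linearly to $n\chi^+$ and then falls linearly to zero. Lemma~\ref{lem:recycle} gives $\chi_q\leq\lim(1-n/N)\chi^-$, which is~\eqref{eq:harmonic}.

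For the first claim, use the delay buffer of~\cite{Garner21} in the second phase: $R^j=X^{j+1}\ldots X^{j+m}S^{j+m}$, with $m\geq1$ fixed. The transitions again depend on the history only through $R^{j-1}$. In this phase $H(X^j|R^{j-1})=0$ and $\Ex\,\delta_j=-H(X^j|R^j)$. Since $R^j$ shields $X^j$ from all later symbols, $H(X^j|R^j)\leq h_\mu$. Also $H(X^j|R^j)\geq H(X^j|X^{j+1}\ldots X^{j+m})-u(m)\geq h_\mu-u(m)$. With $n=\lfloor Nh_\mu/(\chi^++h_\mu)\rfloor$, the mean of $Y_j$ stays above $-O(1)$ and ends below $Nu(m)+O(1)$. Lemma~\ref{lem:recycle} gives $\chi_q\leq\chi^+h_\mu/(\chi^++h_\mu)+u(m)$. Let $m\to\infty$.
\end{proof}

\inlineheading{Details of the example.}

\begin{result}[The perturbed coin]
\label{res:coin}
For $p\notin\{0,\frac12,1\}$, every causal generator of least memory entropy has $\chi_G=C_q-E>\chi_q$. Furthermore, $\frac12h(p)-4p\leq\chi_q\leq\frac12h(p)$.
\end{result}
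\begin{proof}
{\em The simplest generators.} We use the fidelity argument of~\cite{Thompson18}. Let $\psi$ and $\psi'$ be the memory states of two independent pasts, conditioned to end in $0$ and in $1$ respectively. Their overlap is at most $2\sqrt{p(1-p)}$, the fidelity between their next-symbol distributions. As $\rho=\Ex\,\frac12(\psi+\psi')$, concavity gives $H(\rho)\geq C_q$. By strict concavity, equality requires $\frac12(\psi+\psi')=\rho$ almost surely. By independence, $\psi$ and $\psi'$ are then constant. Hence $I(X^1;M^1)=C_q$ and $\chi_G=C_q-E$.

{\em They are not optimal.} Put $t=|1-2p|\in(0,1)$, and let $v\in[t,1]$. In~\eqref{eq:Markov}, let $B$ be a qubit in the state $\rho=\frac12(\id+\sqrt{1-v^2}\,\sigma_z)$. Steer it into the equally likely states $\rho_\pm=\rho\pm\frac12\sqrt{tv}\,\sigma_x$, and measure it with $E_\pm=\frac12(\id\pm\sqrt{t/v}\,\sigma_x)$. The outcomes are uniform and have correlation $t$, as required (relabel one of them if $p>\frac12$). Since $2\sqrt\rho E_\pm\sqrt\rho=\rho_\pm$, both mutual informations equal
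\[
\eta(v^2)-\eta\big(v(v-t)\big),\qquad\eta(z):=h\Big(\frac{1+\sqrt{1-z}}2\Big).
\]
At $v=t$ this is $C_q$. The function $\eta$ is differentiable at $t^2$, while $\eta(z)/z\to\infty$ as $z\to0$. So the value is below $C_q$ for $v$ slightly above $t$. Result~\ref{res:exact} gives $\chi_q<C_q-E$.

{\em The factor one half.} The upper bound is Result~\ref{res:half}. By~\eqref{eq:Markov}, the lower bound follows if every admissible state and pair of measurements satisfies
\begin{equation}
\label{eq:goal}
\min\{H(X^0|B),H(X^1|A)\}\leq\tfrac12h(p)+4p.
\end{equation}
Local isometries change neither entropy, so we may take both measurements to be projective and both spaces to have the same dimension. Identify the spaces by the Schmidt decomposition, and transpose the projectors on $A$. Then $\Pb(x,y)=\tr\sqrt\rho\,\Pi_x\sqrt\rho\,\Pi'_y$, and the unnormalized states of $B$ given $X^0$ are $\omega_x=\sqrt\rho\,\Pi_x\sqrt\rho$.

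Put $q=\tr\sqrt\rho\,\Pi_0\sqrt\rho\,\Pi_1$ and $O=\Pi_0-\Pi_1$, and define $q'$ and $O'$ likewise. The form $(O,O')=\tr\sqrt\rho\,O\sqrt\rho\,O'$ is symmetric and positive semidefinite on Hermitian matrices. Therefore
\[
1-2p=(O,O')\leq\tfrac12\big[(O,O)+(O',O')\big]=1-2q-2q'.
\]
By symmetry between the sides, we may assume that $q\leq p/2$.

For $\gamma>0$, define
\[
e_0(\gamma)=\min_{0\leq T\leq\id}\big[\tr\omega_0T+\gamma\tr\omega_1(\id-T)\big]=\gamma\tr\omega_1-\tr(\omega_0-\gamma\omega_1)_-,
\]
and define $e_1$ with the two states exchanged. Applying (T5) to each $\omega_x$ and $\omega_0+\omega_1$ gives
\begin{equation}
\label{eq:integral}
H(X^0|B)=\int_0^\infty\frac{e_0(\gamma)+e_1(\gamma)}{\gamma(1+\gamma)^2}\,d\gamma.
\end{equation}
The choice $T=0$ shows that $e_0+e_1\leq\gamma$.

For a second bound, write $\sqrt\rho=\left(\begin{smallmatrix}a_0&b\\b^\dagger&a_1\end{smallmatrix}\right)$ in blocks given by $\Pi_0$ and $\Pi_1$. Choose bases in which $a_0$ and $a_1$ are diagonal, with entries $\alpha_i\geq0$ and $\beta_j\geq0$. Then $q=\|b\|_2^2$. For any matrix $z$, the ranges of $J=\left(\begin{smallmatrix}-z\\\id\end{smallmatrix}\right)$ and $J'=\left(\begin{smallmatrix}\id\\z^\dagger\end{smallmatrix}\right)$ are orthogonal complements. Let $T$ project onto the first. As $J^\dagger J\geq\id$ and $J'^\dagger J'\geq\id$, we have $T\leq JJ^\dagger$ and $\id-T\leq J'J'^\dagger$. Minimizing entry by entry,
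\[
e_0(\gamma)\leq\min_z\Big[\|b-a_0z\|_2^2+\gamma\|b+za_1\|_2^2\Big]=\sum_{i,j}|b_{ij}|^2\,\frac{\gamma(\alpha_i+\beta_j)^2}{\alpha_i^2+\gamma\beta_j^2}.
\]
Terms with $\alpha_i=\beta_j=0$ have $b_{ij}=0$, and are omitted. The fraction is always at most $1+\gamma$, and is at most $4\gamma$ when $\alpha_i\geq\beta_j$. The same bound holds for $e_1$ with $\alpha_i$ and $\beta_j$ exchanged. Hence $e_0+e_1\leq(1+5\gamma)q$.

In~\eqref{eq:integral}, use the first bound for $\gamma<p/2$ and the second for $\gamma\geq p/2$:
\[
H(X^0|B)\leq\frac p2+\frac p2\int_{p/2}^\infty\Big[\frac1{\gamma(1+\gamma)}+\frac4{(1+\gamma)^2}\Big]d\gamma\leq\frac p2\Big[\ln\frac3p+5\Big].
\]
Since $h(p)\geq p\ln(1/p)$, this proves~\eqref{eq:goal}.
\end{proof}

\end{document}
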